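# Penalized Regression Forecasts When the Predictors Follow a Factor Model: Exact Risk in Ultrahigh Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the Lasso, SCAD and MCP forecast when the data follow a factor model, so that no sparse regression is correct. With $T$ observations and $p$ predictors, existing theory bounds the excess forecast risk by $\sqrt{\log p/T}$. For $\log p\asymp T^\delta$ and Gaussian idiosyncratic errors of equal variance, we show that the risk of the best-tuned Lasso is of order $1/\sqrt{T\log p}$, and we find the constant. For standardized predictors of varying strength, the best Lasso risk decreases with $\log p$ when $\delta<1/3$. It is an explicit multiple of $T^{-2/3}$, free of $p$, when $1/3<\delta<2/3$. With serially independent idiosyncratic errors, it increases as $(\log p/T)^2$ when $\delta>2/3$. We also give the exact cost of a concave penalty, and a critical MCP parameter below which the risk is larger by a power of $T$.

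## 1 Introduction

Forecasts from large macroeconomic datasets are usually built on a few common factors (Stock and Watson, 2002) or on a few selected predictors. Uematsu and Tanaka (2017) develop the second approach for time series with $\log p\asymp T^\delta$. They assume a sparse regression and derive an oracle inequality. They read its logarithmic factor as the cost of not knowing the relevant predictors, and they conclude that all folded-concave penalties forecast equally well in large samples. Their application, however, uses FRED-MD, a standard example of factor-driven data, and their penalized forecasts compete well with a factor forecast.

This suggests a question. If the factor model is the true one, what do $\log p$ and the concavity of the penalty cost?

Existing theory points to a simple answer. A forecast using $k$ predictors retains idiosyncratic variance of order at least $1/k$, and oracle inequalities charge $k\log p/T$ for selecting them. The balance is $\sqrt{\log p/T}$, which is also the bound available without sparsity. We know of no better bound for this model, nor of any determination of the actual risk.

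We first show that this answer has the wrong order. Every stationary point in a large $\ell_1$-ball spreads its weight over many predictors, provided the penalty is not too concave. With conventional tuning, their number is of order $\sqrt{T\log p}$ and the idiosyncratic risk is of order $1/\sqrt{T\log p}$. The result has exact constants and is uniform in the regularization parameter. It allows serial correlation, several factors, and heterogeneous loadings and variances.

We then find two limits to this gain. For standardized predictors, we evaluate the smallest risk on the whole Lasso path: additional predictors first help, then make no difference, and finally hurt. For the MCP, the gain disappears once the concavity of the penalty exceeds the idiosyncratic variance.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs and a discussion of related works.

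## 2 Regression Model

The response $y\in\mathbb R^T$ and the predictors $X\in\mathbb R^{T\times p}$ are generated by
$$y=F\gamma+u,\qquad X=F\Phi^\top+E,\qquad E=R^{1/2}ZD. \tag{1}$$
Here $F$ is a $T\times r$ matrix of unobserved factors, and $r$ and $\gamma\ne0$ are fixed. The rows of $\Phi$ are the loadings $\phi_j^\top$, and $D=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$. The matrix $R$ describes the serial correlation of the idiosyncratic errors. We write $e_j$ and $z_j$ for the columns of $E$ and $Z$.

The forecaster ignores the factor structure and uses the objective
$$Q_T(\beta)=(2T)^{-1}\|y-X\beta\|^2+\sum_j p_\lambda(|\beta_j|).$$
A vector $\hat\beta$ is a *stationary point* if the $j$th entry of $X^\top(y-X\hat\beta)/T$ equals $\mathrm{sgn}(\hat\beta_j)p'_\lambda(|\hat\beta_j|)$ when $\hat\beta_j\neq0$, and lies in $[-\lambda,\lambda]$ otherwise. Every local minimizer is stationary.

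We evaluate a coefficient vector by
$$\mathcal R(\beta)=\|\gamma-\Phi^\top\beta\|^2+\|D\beta\|^2. \tag{2}$$
This is the mean squared forecast error, in excess of the variance of $u_t$, for a new observation that is independent of the sample and whose factors have identity second moment. We call the two terms the *factor risk* and the *idiosyncratic risk*.

## 3 Three Theoretical Results

The following assumptions are maintained throughout.

**Assumption 1.** $\log p\asymp T^\delta$ for some $\delta\in(0,1)$.

**Assumption 2.**

- (a) $F$, $u$, $Z$ and $(\Phi,D)$ are independent, and $Z$ has i.i.d. standard normal entries.
- (b) $R$ is a nonrandom correlation matrix with eigenvalues in $[c_R,1/c_R]$ for a constant $c_R>0$.
- (c) $F^\top F/T\to_p I_r$, the operator norm of $\mathrm E[uu^\top]$ is bounded, and $u^\top Ru/T\to_p\omega^2>0$.

**Assumption 3.** The pairs $(\phi_j,\sigma_j)$ are i.i.d. from a fixed law $\pi$ with compact support $\mathcal S\subset\mathbb R^r\times(0,\infty)$, and $\mathrm E[\phi_j\phi_j^\top]$ is nonsingular. For some $c,m_0>0$, every ball of radius $t\le1$ centered in $\mathcal S$ has $\pi$-probability at least $ct^{m_0}$.

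**Assumption 4.** The penalty is continuously differentiable on $[0,\infty)$, with $p_\lambda(0)=0$ and $0\le p'_\lambda\le\lambda$. For constants $0\le\mu_0\le\mu$, the function $p'_\lambda(v)+\mu v$ is nondecreasing, and $p'_\lambda(v)=\lambda-\mu_0v$ on $[0,\lambda]$.

In Assumption 2, $\omega^2$ is the long-run variance of $u_te_{tj}/\sigma_j$. Neither $F$ nor $u$ need be Gaussian or serially independent. Assumption 3 covers finitely supported laws and densities bounded below on a convex body. Assumption 4 holds with $(\mu_0,\mu)=(0,0)$ for the Lasso, $(0,1/(a-1))$ for the SCAD with parameter $a>2$, and $(1/a,1/a)$ for the MCP with parameter $a\ge1$.

Let $\underline\sigma$ and $\bar\sigma$ be the extreme values of $\sigma$ on $\mathcal S$. Define
$$\ell=\log T,\quad \tau=\sqrt{2\log p},\quad \lambda_0=\frac{\omega\tau}{\sqrt T},\quad \eta=\frac{\omega}{\tau\sqrt T},\quad B_T=\frac1{\lambda_0\ell^6},$$
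$$h(\xi,\nu)=\max_{(\phi,\sigma)\in\mathcal S}\{|\phi^\top\xi|+\nu\sigma\}.$$
Thus $\lambda_0$ is the usual scale of $\lambda$, $\eta\lambda_0=\omega^2/T$, and $B_T$ diverges polynomially. For a stationary point we write
$$L=\|\hat\beta\|_1,\qquad b=\gamma-\Phi^\top\hat\beta,\qquad s_j=\mathrm{sgn}(\hat\beta_j).$$

Every result below holds with probability tending to one. The relations $o$, $O$, $\asymp$ and $\sim$ are uniform over the stated values of $\lambda$ and the stated stationary points. In particular, $\lambda$ may depend on the data.

### 3.1 Diversification by selection

#### 3.1.1 General result

**Theorem 1.** Suppose $\mu<\underline\sigma^2$. For $0<\lambda\le2/\ell$, every stationary point with $L\le B_T$ satisfies $b=o(1)$ and the following.

(a) (Idiosyncratic risk)
$$\|D\hat\beta\|^2\sim2\eta\sum_j\frac{\sigma_j^3}{\sigma_j^2-\mu_0}|\hat\beta_j|.$$

(b) (Model size)
$$\|\hat\beta\|_0\sim\frac1\eta\sum_j\frac{\sigma_j^2-\mu_0}{\sigma_j}|\hat\beta_j|.$$

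(c) (Factor risk and selected loadings) There are $\xi\in\mathbb R^r$ and $\nu\sim\lambda_0$ such that
$$\|b-\xi\|=o\big(\|\xi\|+\sqrt{\eta L}\big),\qquad h(\xi,\nu)=\lambda+O(\eta\ell),$$
and
$$0\le\sum_j|\hat\beta_j|\{h(\xi,\nu)-s_j\phi_j^\top\xi-\nu\sigma_j\}=O(L\eta\ell). \tag{3}$$

Parts (a) and (c) give
$$\mathcal R(\hat\beta)\sim\|\xi\|^2+2\eta\sum_j\frac{\sigma_j^3}{\sigma_j^2-\mu_0}|\hat\beta_j|. \tag{4}$$

The mechanism is as follows. Among predictors with similar loadings, the estimator picks those whose idiosyncratic errors happen to be most correlated with $u$. These sample covariances have size $\lambda_0$, which is what an oracle inequality charges for. Each weight, however, is proportional only to the excess of a covariance over the threshold. Gaussian exceedances of a level $\tau$ are nearly exponential with mean $1/\tau$, so the weights have size $\eta$. A larger pool of predictors gives closer competition, smaller weights and better diversification.

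#### 3.1.2 Consequences for the forecast risk

**Corollary 1.** Suppose $\mu<\underline\sigma^2$, fix $\epsilon>0$, and let $(1+\epsilon)\bar\sigma\lambda_0\le\lambda\le1/\ell$. Every minimizer of $Q_T$ on $\{\|\beta\|_1\le B_T\}$ is an unconstrained local minimizer. Every stationary point in this ball satisfies
$$L\asymp1,\qquad\|\hat\beta\|_0\asymp\sqrt{T\log p},\qquad\mathcal R(\hat\beta)\asymp\frac1{\sqrt{T\log p}}+\lambda^2.$$

For $\lambda\asymp\lambda_0$, this is smaller than $\sqrt{\log p/T}$ by a power of $T$ for every $\delta\in(0,1)$.

The constants are explicit when the variances are equal. Let $\mathcal K$ be the convex hull of $\{\pm\phi:(\phi,\sigma)\in\mathcal S\}$, and let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. Write $\hat\beta_\lambda^{\rm L}$ for the Lasso estimator.

**Corollary 2.** Suppose $\sigma_j\equiv\sigma$, and set
$$V_T=\sigma\omega\|\gamma\|_{\mathcal K}\sqrt{\frac2{T\log p}}.$$

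(a) Under the conditions of Corollary 1, $L\to\|\gamma\|_{\mathcal K}$ and
$$\mathcal R(\hat\beta)=\{1+o(1)\}\frac{\sigma^2}{\sigma^2-\mu_0}V_T+O(\lambda^2).$$

(b) For every $\delta\in(0,1)$, $\ \inf_{\lambda>0}\mathcal R(\hat\beta^{\rm L}_\lambda)\sim V_T$.

If $\delta<1/3$ and $\lambda\asymp\lambda_0$, the term $O(\lambda^2)$ is negligible. The SCAD then has the same asymptotic risk as the Lasso, and the MCP multiplies it by $a\sigma^2/(a\sigma^2-1)$. The distribution of the loadings enters only through $\mathcal K$.

### 3.2 Standardized predictors

When every predictor has unit variance, weaker predictors have larger idiosyncratic errors. They therefore have larger chance correlations with $u$, and they enter the model as $\lambda$ decreases. This reduces the factor risk but requires a larger $\ell_1$-norm. The next theorem resolves the trade-off.

**Theorem 2.** Suppose $\mathcal S=\{(\phi,\sqrt{1-\|\phi\|^2}):\|\phi\|\le\varrho\}$ for some $\varrho\in(0,1)$, and put $t_0=\sqrt{1-\varrho^2}/\varrho$.

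(a) If $\delta<2/3$, then
$$\inf_{\lambda>0}\mathcal R(\hat\beta^{\rm L}_\lambda)\sim\min_{t\ge t_0}\left\{2\eta\|\gamma\|t+\frac{\lambda_0^2}{t^2}\right\}.$$

(b) If $\delta>2/3$ and $R=I$, then
$$\inf_{\lambda>0}\mathcal R(\hat\beta^{\rm L}_\lambda)\sim\|\gamma\|^2\left(\frac{2\log p}T\right)^2.$$

In (a), $t$ is the noise-to-signal ratio $\sigma_j/\|\phi_j\|$ of the selected predictors. Evaluating the minimum gives three regimes.

| Dimension | Smallest Lasso risk | Attained by |
|---|---|---|
| $\delta<1/3$ | $t_0\,\omega\lVert\gamma\rVert\sqrt{2/(T\log p)}$ | selecting the strongest predictors |
| $1/3<\delta<2/3$ | $3(\omega^2\lVert\gamma\rVert/T)^{2/3}$ | selecting predictors whose loadings tend to zero |
| $\delta>2/3$, $R=I$ | $\lVert\gamma\rVert^2(2\log p/T)^2$ | nearly interpolating the sample |

In the middle regime, the risk depends on neither the number of predictors nor the strength of the best ones. In all three regimes it exceeds the order $1/T$ attained by regression on the true factors.

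### 3.3 Critical concavity

The MCP multiplier in Corollary 2 diverges as $a$ decreases to $1/\sigma^2$. Beyond that point the rate changes.

**Theorem 3.** Consider the MCP with $a\bar\sigma^2<1$. There is $c>0$ such that, for all $\lambda>0$ and every local minimizer:

(a) At most $r$ coefficients satisfy $0<|\hat\beta_j|<a\lambda$, and $\mathcal R(\hat\beta)\ge c\min(1,\lambda)$.

(b) If $\|\hat\beta\|_0\le T$, then $\mathcal R(\hat\beta)\ge c\min\{\sqrt{\log p/T},\,1/\log p\}$.

With equal variances and $\delta<1/3$, crossing $a=1/\sigma^2$ thus raises the risk by a factor of order at least $\log p$. No choice of $\lambda$ repairs this among models with at most $T$ predictors. For example, if $\sigma^2=1/4$, the common choice $a=3$ has the slow rate. The choice $a=12$ made by Uematsu and Tanaka (2017) has 1.5 times the risk of the Lasso.

## 4 Conclusion

Under a factor model, penalized regression averages many selected proxies, and a larger pool of candidates improves the average. We have found the exact risk, the dimensions at which standardization halts and then reverses the improvement, and the concavity at which the MCP loses it.

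The proofs use $\log p\gg\log T$, so the constants should not be read as approximations for panels of the size of FRED-MD. They also use Gaussian, cross-sectionally independent idiosyncratic errors. The criterion (2) omits dependence between the estimation sample and the forecast period. Theorem 2 leaves open the case $\delta=2/3$, and serially correlated idiosyncratic errors when $\delta>2/3$.

## Appendix

Positive constants $c,C$ may change from line to line. For a stationary point we write
$$w=\hat\beta,\qquad\hat u=y-Xw=u+Fb-Ew,\qquad\kappa=L\lambda_0.$$
Then $L/T=\kappa\eta/\omega^2$, and $L\le B_T$ means $\kappa\le\ell^{-6}$.

We condition on $(F,u)$. After discarding an event of vanishing probability, we may assume
$$F^\top F/T\to I,\qquad u^\top Ru/T\to\omega^2,\qquad\sup_{|\alpha|\le c_R/2}\|F^\top(I+\alpha R)^{-1}u\|\le\sqrt{T\ell}. \tag{A.1}$$
Indeed, the supremum is at most $\sum_{k\ge0}(c_R/2)^k\|F^\top R^ku\|$, whose mean given $F$ is $O(\|F\|)$. It follows that $\|u+Fb\|^2\asymp T(1+\|b\|^2)$ for all $b$.

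Gaussian tail bounds, the law of large numbers and $\mathrm E\|E\Phi/p\|^2=O(T/p)$ also let us assume
$$\begin{gathered}\max_j\|z_j\|\le2\sqrt T,\qquad\max_j\{\|F^\top e_j\|+|u^\top e_j|\}\le C\tau\sqrt T,\\ \Phi^\top\Phi/p\succeq cI,\qquad\|E\Phi/p\|\le T^{-2}.\end{gathered} \tag{A.2}$$

### A.1 Lemmas for Theorem 1

We use the Gaussian case of Theorem 1.1 of Jeong et al. (2022). Let $A$ be a fixed matrix, $Z'$ a standard Gaussian matrix, $N$ a standard Gaussian vector and $W$ a bounded set. With probability at least $1-3e^{-t^2}$,
$$\sup_{v\in W}\big|\|AZ'v\|-\|A\|_F\|v\|\big|\le C\|A\|\Big\{\mathrm E\sup_{v\in W}N^\top v+t\sup_{v\in W}\|v\|\Big\}. \tag{A.3}$$

**Lemma 1.** Let $P$ be an orthogonal projection of rank at most $r+1$ determined by $(F,u)$. Let $(i_j)$ be a permutation of $1,\dots,p$ determined by $(F,u,\Phi,D,PZ)$. Put
$$Z_\perp=(I-P)Z,\qquad H=\frac{DZ_\perp^\top RZ_\perp D}T,\qquad\Omega(v)=\sum_j|v_j|\sqrt{\frac{\log(Ti_j)}T}.$$
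For every $K$ there is $C$ such that the following hold with probability at least $1-T^{-K}$.

(a) $\max_j\|Pz_j\|\le\tau+C\ell/\tau$, and $\#\{j:\|Pz_j\|\ge\tau-x/\tau\}\le T^Ce^{2x}$ for all $x\ge0$.

(b) For all $v,v'\in\mathbb R^p$, we have $|\sqrt{v^\top Hv}-\|Dv\||\le C\Omega(v)$ and
$$|v^\top(H-D^2)v'|\le C\{\|v\|\Omega(v')+\Omega(v)\|v'\|+\Omega(v)\Omega(v')\}.$$

(c) For all $v$, $\|F^\top R^{1/2}Z_\perp Dv\|/T\le C\Omega(v)$.

**Proof.** (a) We have $\Pr(\|Pz_j\|\ge t)\le C(1+t)^re^{-t^2/2}$. A union bound gives the first claim. The count has mean at most $C\tau^re^x$. Apply Markov's inequality at integer $x$, sum, and use monotonicity.

(b) Condition on $(\Phi,D,PZ)$. Then $R^{1/2}Z_\perp$ is distributed as $AZ'$ with $A=R^{1/2}(I-P)$, where $\|A\|\le C$ and $\|A\|_F^2=T+O(1)$. The set $W=\{Dv:\Omega(v)\le1\}$ has radius at most $C\sqrt{T/\ell}$. Its Gaussian width is at most
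$$C\sqrt T\,\mathrm E\max_j\frac{|N_j|}{\sqrt{\log(Ti_j)}}\le C\sqrt T.$$
Taking $t=C\sqrt\ell$ in (A.3), and noting $\|v\|/T\le\Omega(v)$, gives the first claim. Hence
$$|v^\top(H-D^2)v|\le C\Omega(v)\{\|v\|+\Omega(v)\}.$$
Apply this to $tv\pm v'/t$, polarize, and optimize over $t>0$ to get the second claim.

(c) The entries of $F^\top R^{1/2}Z_\perp$ are conditionally centered normal with variance $O(T)$. By a union bound, column $j$ has norm at most $C\sqrt{T\log(Ti_j)}$ for all $j$. $\square$

**Lemma 2.** Let $\nu>0$ and $\|\xi\|\le T\nu$. If $(\phi,\sigma)$ has law $\pi$ and $g$ is an independent standard normal variable, then for large $T$,
$$\Pr\{|\phi^\top\xi+\sigma\nu g/\tau|>h(\xi,\nu)-C\ell\nu/\tau^2\}\ge T^2/p.$$

**Proof.** With probability at least $cT^{-3m_0}$, the pair $(\phi,\sigma)$ is within $T^{-3}$ of a maximizer in the definition of $h$. In that case $|\phi^\top\xi|+\nu\sigma\ge h-\nu/\tau^2$. Independently, $g$ has the required sign and $|g|>\tau-K\ell/\tau$ with probability at least $cT^K/(p\tau)$. Take $K$ large. $\square$

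For $|\alpha|\le c_R/2$ and $\|b\|\le1$, let
$$q=q(\alpha,b)=(I+\alpha R)^{-1}R^{1/2}(u+Fb),\qquad g=Z^\top q/\|q\|.$$
Then $\|q\|\asymp\sqrt T$, and $q/\|q\|$ is $C$-Lipschitz in $(\alpha,b)$. For $\|\xi\|\le1$ and $\lambda_0/2\le\nu\le2\lambda_0$, define *scores* $\theta_j$ and *depths* $d_j$ by
$$\theta_j=\phi_j^\top\xi+\frac{\sigma_j\nu g_j}\tau,\qquad d_j=\frac{h(\xi,\nu)-|\theta_j|}{\tilde\eta},\qquad\tilde\eta=\frac\nu{\tau^2}.$$
Let $i_j$ be the rank of $d_j$ in increasing order, and let $P$ project onto $q$.

Fix a $T^{-10}$-net of this range of $(\alpha,b,\xi,\nu)$ with polynomially many points. With probability tending to one, Lemma 1 holds at all its points.

**Lemma 3.** With probability tending to one, the following hold at every net point.

(a) There is a constant $C_0$ such that $d_j+C_0\ell\ge\ell$ and $\log(Ti_j)\le C(d_j+C_0\ell)$ for all $j$.

(b) $d_j\le C\ell$ whenever $i_j\le T$.

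(c) Fix $C_1>0$ and a positive continuous function $\psi$ on $[\underline\sigma,\bar\sigma]$. Put
$$S_k(x)=\sum_{j:\,d_j<x}\psi(\sigma_j)\{(x-d_j)/\sigma_j\}^k.$$
Uniformly over $|x|\le C_1\ell$ and $0\le x'\le2$,
$$S_k(x)=\{k!+o(1)\}S_0(x)+O(\ell^4)\quad(k=1,2),$$
$$S_0(x+x')\le\{e^{x'/\underline\sigma}+o(1)\}S_0(x)+O(\ell^4).$$

**Proof.** (a) The definition of $h$ gives $d_j\ge\sigma_j\tau(\tau-|g_j|)$. Both claims follow from Lemma 1(a), since $\|Pz_j\|=|g_j|$.

(b) By Lemma 2, the number of depths below $C\ell$ is binomial with mean at least $T^2$. It exceeds $T$ except with probability $e^{-cT^2}$.

(c) Write $h=h(\xi,\nu)$. Since $h\ge\underline\sigma\tau^2\tilde\eta$, the threshold $h-x\tilde\eta$ is positive. Given $(\phi_j,\sigma_j)$, the event $d_j<x$ is therefore the disjoint union of the events $\pm g_j>t_\pm$, where
$$t_\pm=\tau+\frac{\Delta_\pm-x}{\sigma_j\tau},\qquad\Delta_\pm=\frac{h\mp\phi_j^\top\xi-\nu\sigma_j}{\tilde\eta}\ge0.$$
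On these events $(x-d_j)/\sigma_j=\tau(\pm g_j-t_\pm)$, and always $t_\pm\ge\tau-C\ell/\tau$.

Pairs with $t_\pm>\tau+\ell^2/\tau$ contribute $O(e^{-\ell^2})$ to the expectation of each sum. For the remaining values $t=t_\pm$ we have $t/\tau\to1$, and Mills' ratio gives, uniformly,
$$\mathrm E\{\tau(g_j-t)_+\}^k\sim k!\Pr(g_j>t),\qquad\Pr\Big(g_j>t-\frac{x'}{\sigma_j\tau}\Big)\sim e^{x'/\sigma_j}\Pr(g_j>t).$$
Thus both relations hold for the expectations, with remainder $o(1)$.

Now delete the summands with $|g_j|>\tau+C\ell/\tau$. For large $C$ this changes each expectation by $o(1)$, and by Lemma 1(a) it changes no sum. The truncated summands are independent and lie in $[0,C\ell^2]$. Bernstein's inequality gives
$$|S_k(x)-\mathrm ES_k(x)|\le\mathrm ES_k(x)/\ell+C\ell^4$$
simultaneously over the net and a grid of $x$ with mesh $1/\ell$. Each $S_k$ is monotone, and its expectations at adjacent grid points agree up to a factor $1+o(1)$ and a term $o(1)$. This extends the conclusions to all $x$. $\square$

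**Lemma 4.** Let $w$ be stationary with $\lambda\le2/\ell$ and $L\le B_T$. Then $b=o(1)$ and $L\ge c$. Moreover, there is a net point with $\nu\sim\lambda_0$ at which
$$X^\top\hat u/T=\theta-Hw+\varepsilon,\qquad\|\varepsilon\|_\infty\le T^{-3}, \tag{A.4}$$
$$\xi=\{I+o(1)\}b+O\big(\sqrt{\ell/T}+\Omega(w)\big). \tag{A.5}$$

**Proof.** Put $\xi=F^\top\hat u/T$. By (A.1) and (A.2), any stationary point satisfies
$$\xi=(F^\top F/T)b+O\big(\kappa+\sqrt{\ell/T}\big). \tag{A.6}$$
Expanding $w^\top X^\top\hat u/T$ also gives
$$\sum_j|w_j|p'_\lambda(|w_j|)+\|Ew\|^2/T=\xi^\top(\gamma-b)+O\{\kappa(1+\|b\|)\}. \tag{A.7}$$

The vector $X^\top\hat u/T=\Phi\xi+E^\top\hat u/T$ has entries bounded by $\lambda$. Multiply it by $\Phi^\top/p$ and use (A.2) and $\|\hat u\|\le CT$ to get $\|\xi\|\le C/\ell$. Now (A.6) gives $b=o(1)$, and (A.7) gives $\|Ew\|=o(\sqrt T)$. Since $\|\gamma-b\|\le CL$, we have $L\ge c$.

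Let $v=ZDw$. Lemma 1(a), (A.2) and Lipschitz continuity imply $\|g\|_\infty\le2\tau$ for every admissible $(\alpha,b)$. The continuous function $\alpha\mapsto q^\top v/\|q\|^2$ is therefore bounded by $C\kappa$, and it has a fixed point $\alpha=O(\kappa)$. At this point $v=\alpha q+v_\perp$ with $v_\perp=Z_\perp Dw$, and
$$R^{1/2}\hat u=(I+\alpha R)q-Rv=q-Rv_\perp.$$
Since $Z^\top=gq^\top/\|q\|+Z_\perp^\top$, we obtain the identity $X^\top\hat u/T=\theta-Hw$ with
$$\nu=\frac\tau T\left(\|q\|-\frac{q^\top Rv_\perp}{\|q\|}\right).$$
Here $\|q\|^2\sim\omega^2T$ and $\|v_\perp\|=o(\sqrt T)$, so $\nu\sim\lambda_0$. Also
$$\xi=T^{-1}F^\top(I+\alpha R)^{-1}(u+Fb)-T^{-1}F^\top R^{1/2}Z_\perp Dw.$$

Move $(\alpha,b,\xi,\nu)$ to the nearest net point. By (A.2) and $L\le T$, each entry in these two identities changes by $O(T^{-8})$. This proves (A.4). Then (A.1) and Lemma 1(c) give (A.5). $\square$

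### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Work at the net point of Lemma 4. Since $\tilde\eta\sim\eta$, we write $\eta$ for $\tilde\eta$ in this proof. Put
$$h=h(\xi,\nu),\qquad d_*=(h-\lambda)/\eta,\qquad\zeta=(H-D^2)w-\varepsilon,$$
so that $|\theta_j|-\lambda=\eta(d_*-d_j)$.

Consider the map $v\mapsto\sigma_j^2v+\mathrm{sgn}(v)p'_\lambda(|v|)$, with value $[-\lambda,\lambda]$ at zero. It increases at rate at least $\underline\sigma^2-\mu>0$. Its inverse $\Theta_j$ is $C$-Lipschitz and vanishes exactly on $[-\lambda,\lambda]$. By (A.4), stationarity reads
$$w_j=\Theta_j(\theta_j-\zeta_j). \tag{A.8}$$
We compare $w$ with the vector $w^\circ$ defined by $w^\circ_j=\Theta_j(\theta_j)$.

*Step 1: norm bounds.* Define
$$d'_j=\frac{h-s_j\theta_j}\eta\ge d_j,\qquad m=\frac1L\sum_j|w_j|(d'_j+C_0\ell),\qquad M=d_*+C_0\ell+1.$$
Lemma 3(a) and the Cauchy–Schwarz inequality give $m\ge\ell$ and
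$$\Omega(w)^2\le CL^2m/T\le C\kappa\eta Lm.$$
Multiply (A.4) by $w^\top$ and use $p'_\lambda(v)\ge\lambda-\mu v$ to get
$$w^\top Hw-\mu\|w\|^2+\eta Lm\le\eta LM.$$
By Lemma 1(b), the first two terms sum to at least $c\|w\|^2-C\Omega(w)^2$. As $\kappa\to0$,
$$\ell\le m\le2M,\qquad\|w\|^2\le C\eta LM,\qquad\Omega(w)^2\le C\kappa\eta LM. \tag{A.9}$$

*Step 2: the leading predictors.* Let $J$ contain the $n=\lceil\ell L/\eta\rceil$ indices of smallest depth. Then $n\le C\ell\kappa T\le T$, and every unit vector $v$ supported on $J$ has $\Omega(v)\le C\ell\sqrt\kappa$. Lemma 1(b) and (A.9) give
$$\|\zeta_J\|^2\le C\ell^2\kappa\eta LM,\qquad\|\zeta_J\|_1\le\sqrt n\,\|\zeta_J\|\le CL\sqrt{\ell^3\kappa M}. \tag{A.10}$$
Stationarity implies $|\theta_j|-\lambda\le\sigma_j^2|w_j|+|\zeta_j|$, so
$$\eta\sum_{j\in J}(d_*-d_j)_+\le CL\big(1+\sqrt{\ell^3\kappa M}\big). \tag{A.11}$$
By Lemma 3(b), the left side is at least $\ell L(d_*-C\ell)$. Hence $M\le C\ell+o(\sqrt M)$. Together with (A.9), this gives $M\le C\ell$ and $|d_*|\le C\ell$.

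Let $N(x)=\#\{j:d_j<x\}$. The right side of (A.11) is now $O(L)$, so at most $CL/\eta<n$ members of $J$ have depth below $d_*-1$. Since $J$ contains the smallest depths, $N(d_*-1)\le CL/\eta$. Lemma 3(c) with $\psi=1$ then gives $N(d_*+1)\le CL/\eta<n$. Therefore
$$d_j\ge d_*+1\quad\text{and}\quad w^\circ_j=0\qquad\text{for all }j\notin J. \tag{A.12}$$

*Step 3: the remaining predictors.* Let $U=\{j\notin J:w_j\ne0\}$. For $j\in U$, (A.8) gives
$$\eta(d_j-d_*)+c|w_j|\le-s_j\zeta_j. \tag{A.13}$$
Put $G=\sum_{j\in U}(d_j-d_*)\ge|U|$. Let $v$ equal $s_j$ on $U$ and zero elsewhere. Then $\|v\|\le\sqrt G$. By Lemma 3(a) and (A.12), $\Omega(v)\le CG\sqrt{\ell/T}$. Summing (A.13) and applying Lemma 1(b) and (A.9) yields
$$\eta G+c\|w_U\|_1\le C\sqrt G\,\Omega(w)+C\ell\sqrt\kappa\,\eta G+T^{-3}G.$$
The last two terms are $o(\eta G)$. Hence
$$\eta|U|+\|w_U\|_1\le C\Omega(w)^2/\eta\le C\ell\kappa L=o(L).$$
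If instead we multiply (A.13) by $|w_j|$ before summing, we get
$$c\|w_U\|^2\le C\Omega(w)\{\|w\|+\Omega(w)\}+LT^{-3}=o(\eta L).$$
On $J$ we have $|w_j-w_j^\circ|\le C|\zeta_j|$. Combining these bounds with (A.10) gives
$$\|w-w^\circ\|_1=o(L),\qquad\|w-w^\circ\|^2=o(\eta L). \tag{A.14}$$

*Step 4: evaluation.* We have $\|w^\circ\|_\infty\le C\eta\ell$, whereas $\lambda=h-\eta d_*\ge c\lambda_0\gg\eta\ell$. The derivative of the penalty is thus linear on the relevant range, and
$$|w^\circ_j|=\frac{\eta\sigma_j}{\sigma_j^2-\mu_0}Y_j,\qquad Y_j=\frac{(d_*-d_j)_+}{\sigma_j}.$$
By (A.14), $\sum_jY_j\asymp L/\eta\gg\ell^4$. Lemma 3(c) with $\psi(\sigma)=\sigma^4/(\sigma^2-\mu_0)^2$ gives
$$\|Dw^\circ\|^2=\eta^2S_2(d_*)\sim2\eta^2S_1(d_*)=2\eta\sum_j\frac{\sigma_j^3}{\sigma_j^2-\mu_0}|w^\circ_j|.$$
Together with (A.14), this proves (a).

With $\psi=1$, the lemma gives $\|w^\circ\|_0\sim\sum_jY_j$, which is (b) for $w^\circ$. Within $J$, the supports of $w$ and $w^\circ$ can differ only where $|\zeta_j|>\eta/\ell$ or $|d_j-d_*|\le1/\ell$. By (A.10), the first set has at most $C\ell^5\kappa L/\eta=o(L/\eta)$ elements. By Lemma 3(c), the second has $o(L/\eta)$ elements. Since also $|U|=o(L/\eta)$, part (b) follows.

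For (c), the bound on $b-\xi$ follows from (A.5) and (A.9), and $h-\lambda=\eta d_*=O(\eta\ell)$. Finally, Lemma 1(a) gives
$$0\le h-s_j\phi_j^\top\xi-\nu\sigma_j=\eta d'_j+\sigma_j\nu(s_jg_j/\tau-1)\le\eta(d'_j+C\ell).$$
Multiply by $|w_j|$, sum, and use $m\le C\ell$ to obtain (3). $\square$

**Proof of Corollary 1.** The function $h_0(\xi)=h(\xi,0)$ is the norm dual to $\|\cdot\|_{\mathcal K}$, and
$$h_0(\xi)\le h(\xi,\nu)\le h_0(\xi)+\bar\sigma\nu.$$
As $\eta\ell=o(\lambda_0)$, Theorem 1(c) gives $\|\xi\|\asymp\lambda$. By (3),
$$L\{\lambda-\bar\sigma\nu-C\eta\ell\}\le(\gamma-b)^\top\xi\le C\lambda.$$
Thus $L\asymp1$. Theorem 1(b) and (4) give the other two orders.

Suppose a minimizer on the ball has $L=B_T$. By the Karush–Kuhn–Tucker conditions, it is stationary for the penalty $p_\lambda(v)+\lambda'v$ with some $\lambda'\ge0$. Moreover,
$$\lambda'B_T\le(y-\hat u)^\top\hat u/T\le\|y\|^2/(4T)\le C,$$
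so $\lambda+\lambda'\le2/\ell$. The new penalty satisfies Assumption 4 with parameter $\lambda+\lambda'$, except that linearity of its derivative is known only on $[0,\lambda]$. This suffices for Step 4, and the events in the lemmas do not depend on the penalty. The preceding paragraph therefore gives $L\le C$, a contradiction. $\square$

### A.3 Lemmas for Corollary 2 and Theorems 2 and 3

When $X$ has a density, almost surely the Lasso solution is unique and has at most $T$ nonzero entries for every $y$ and $\lambda>0$ (Tibshirani, 2013). Uniqueness and local boundedness make it continuous in $\lambda$. Write $L(\lambda)$ for its $\ell_1$-norm.

**Lemma 5.** Every value in $[L(1/\ell),B_T]$ equals $L(\lambda)$ for some $\lambda\le1/\ell$. If $\lambda>1/\ell$ or $L(\lambda)>B_T$, then $\mathcal R(\hat\beta_\lambda^{\rm L})\ge c/(\ell^{12}\log p)$.

**Proof.** By Theorem 1(c), $L(\lambda)\le B_T$ forces $\lambda\ge c\lambda_0$. Hence $L(\lambda)>B_T$ for small $\lambda$, and continuity gives the first claim.

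If $L>B_T$, then $\mathcal R\ge\underline\sigma^2L^2/T\ge c/(\ell^{12}\log p)$. If $L\le B_T$ and $\|b\|\le\ell^{-2}$, then $L\ge c$, and (A.6)–(A.7) give $\lambda L\le C\ell^{-2}$. Thus $L\le B_T$ and $\lambda>1/\ell$ imply $\mathcal R\ge\ell^{-4}$. $\square$

**Lemma 6.** With probability tending to one, for all $v\in\mathbb R^T$,
$$\|X^\top v\|_\infty\ge h\big(F^\top v,\ (\tau-C\ell/\tau)\|R^{1/2}v\|\big)\ge c\tau\|v\|.$$

**Proof.** For a fixed unit vector $v$, apply Lemma 2 with $\xi=F^\top v$ and $\nu=\tau\|R^{1/2}v\|$. Independence across predictors gives $\|X^\top v\|_\infty\ge h(\xi,\nu)-C\ell/\tau$, except with probability $e^{-T^2}$. The unit sphere has a $T^{-2}$-net with $e^{O(T\ell)}$ points, and both sides are $C\sqrt T$-Lipschitz in $v$. The inequality thus holds on the whole sphere, with a larger $C$. Finally, use $h(\xi,\nu)-\underline\sigma x\ge h(\xi,\nu-x)$ for $x\ge0$. $\square$

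**Lemma 7.** Let $\mathcal S$ be as in Theorem 2, and let $\nu>0$. Put
$$t=\max(t_0,\nu/\|\xi\|),\qquad(\phi^*,\sigma^*)=\frac{(\xi/\|\xi\|,\ t)}{\sqrt{1+t^2}},$$
with $t=\infty$ and $(\phi^*,\sigma^*)=(0,1)$ if $\xi=0$. For every $(\phi,\sigma)\in\mathcal S$,
$$h(\xi,\nu)-\phi^\top\xi-\nu\sigma\ge\frac\nu2\|(\phi,\sigma)-(\phi^*,\sigma^*)\|^2.$$

**Proof.** We can write $(\xi,\nu)=A(\phi^*,\sigma^*)-A'(0,1)$ with $A\ge\nu$ and $A'\ge0$. Here $A'>0$ only if $t=t_0$, in which case $\sigma^*=\underline\sigma$. All points of $\mathcal S$ are unit vectors, so
$$(\phi^*-\phi)^\top\xi+\nu(\sigma^*-\sigma)=\frac A2\|(\phi,\sigma)-(\phi^*,\sigma^*)\|^2+A'(\sigma-\sigma^*).$$
The last term is nonnegative, and $h(\xi,\nu)\ge\phi^{*\top}\xi+\nu\sigma^*$. $\square$

### A.4 Proofs of Corollary 2 and Theorems 2 and 3

**Proof of Corollary 2.** Always $L\ge\|\gamma-b\|_{\mathcal K}$. With equal variances, (3) implies
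$$L\{h_0(\xi)-C\eta\ell\}\le(\gamma-b)^\top\xi\le\|\gamma-b\|_{\mathcal K}\,h_0(\xi).$$
Hence, for the stationary points in Theorem 1,
$$\|\xi\|\ge\eta\ell^2\quad\Longrightarrow\quad L=\|\gamma\|_{\mathcal K}+o(1). \tag{A.15}$$
Under the conditions of Corollary 1, $\|\xi\|\asymp\lambda\gg\eta\ell^2$. Part (a) follows from (4).

For (b), note that $V_T=2\sigma\eta\|\gamma\|_{\mathcal K}=o\{1/(\ell^{12}\log p)\}$. The lower bound follows from (4) where Theorem 1 applies, and from Lemma 5 elsewhere.

For the upper bound, fix $\epsilon>0$. Part (a) and Lemma 5 provide $\lambda\le1/\ell$ with $L=\|\gamma\|_{\mathcal K}+\epsilon$. By (A.15), $\|\xi\|^2\le\eta^2\ell^4=o(\eta)$. Thus $\mathcal R\sim2\sigma\eta(\|\gamma\|_{\mathcal K}+\epsilon)$, and $\epsilon$ is arbitrary. $\square$

**Proof of Theorem 2.** Write $L_\sigma=\sum_j\sigma_j|w_j|$.

*Part (a).* The asserted minimum has order $\eta+T^{-2/3}$. As $\delta<2/3$, Lemma 5 lets us restrict attention to $\lambda\le1/\ell$ and $L\le B_T$. If $L>\tau/\ell$, then (4) gives $\mathcal R\ge c/(\ell\sqrt T)$, which is of larger order. So suppose $L\le\tau/\ell$.

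By (3), Lemma 7 and the Cauchy–Schwarz inequality,
$$(\gamma-b,\ L_\sigma)=L(\phi^*,\sigma^*)+O(L\sqrt\ell/\tau). \tag{A.16}$$
The remainder is $o(1)$. Hence $L\sim\|\gamma\|\sqrt{1+t^2}$ and $L_\sigma\sim\|\gamma\|t$. By (4),
$$\mathcal R\sim\|\xi\|^2+2\eta\|\gamma\|t.$$
Also $\|\xi\|\ge\nu/t$, with equality when $t>t_0$. This proves the lower bound.

For the upper bound, let
$$t_1=\max\big\{t_0+\epsilon,\ (\lambda_0^2/(\eta\|\gamma\|))^{1/3}\big\}.$$
Then $t_1=O(1+\tau T^{-1/6})$, which is $o(\min\{\tau/\ell,B_T\})$ because $\delta<2/3$. At $\lambda=1/\ell$, Corollary 1 and its proof give $L\asymp1$ and $\|\xi\|\gg\nu$. So $t=t_0$ there, and $L(1/\ell)\to\|\gamma\|\sqrt{1+t_0^2}$.

By Lemma 5, some $\lambda\le1/\ell$ has $L=\|\gamma\|\sqrt{1+t_1^2}$. At this $\lambda$ we have $t\sim t_1$ and $t>t_0$, so $\mathcal R\sim\lambda_0^2/t_1^2+2\eta\|\gamma\|t_1$. Let $\epsilon$ decrease to zero.

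*Part (b).* We may assume $w\ne0$, and then $\hat u\ne0$. The Lasso conditions give
$$L\|X^\top\hat u\|_\infty=\hat u^\top Xw\le\|\hat u\|\|y\|.$$
By Lemma 6, $L\le C\sqrt T/\tau$.

Let $P$ project onto the span of $F$ and $u$. As $Py=y$, we have
$$(P\hat u)^\top Xw=\hat u^\top Xw+\|(I-P)\hat u\|^2\ge L\|X^\top\hat u\|_\infty>0.$$
Put $v=P\hat u/\|P\hat u\|$, and now let $\xi=F^\top v$. Lemma 6 and the monotonicity of $h$ in its second argument give $v^\top Xw\ge L\{h(\xi,\tau)-C\ell/\tau\}$. Equivalently,
$$\sum_j|w_j|\Big[\{h(\xi,\tau)-s_j\phi_j^\top\xi-\tau\sigma_j\}+\sigma_j\{\tau-s_jv^\top z_j\}\Big]\le CL\ell/\tau. \tag{A.17}$$
The first expression in braces is nonnegative. The second is at least $-C\ell/\tau$ by Lemma 1(a). Thus the $|w_j|$-weighted sum of the absolute values of either expression is $O(L\ell/\tau)$.

Apply Lemma 7, with $\nu=\tau$, to the first expression. This gives (A.16) again, with remainder $O(\sqrt{T\ell}/\tau^2)=o(1)$. For the second, Lemma 1(a) gives
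$$\|s_jPz_j-\tau v\|^2\le C\ell+2\tau(\tau-s_jv^\top z_j).$$
Therefore $PEw=\tau L_\sigma v+O(L\sqrt\ell)$, and
$$u+Fb=P\hat u+PEw=(\|P\hat u\|+\tau L_\sigma)v+O(L\sqrt\ell). \tag{A.18}$$
Multiplying by $F^\top/T$ yields
$$\{I+o(1)\}b=T^{-1}(\|P\hat u\|+\tau L_\sigma)\xi+O(\sqrt\ell/\tau). \tag{A.19}$$
The remainder is $o(\tau^2/T)$ because $\delta>2/3$. Moreover, $\|\xi\|\ge\tau\|\phi^*\|/\sigma^*$, so (A.16) gives
$$L_\sigma\|\xi\|\ge\{1+o(1)\}\,\tau\{\|\gamma-b\|+o(1)\}, \tag{A.20}$$
with equality when $t>t_0$. By (A.19), $\|b\|\ge\{1-o(1)\}\|\gamma\|\tau^2/T$ for every $\lambda$. This is the lower bound.

For the upper bound, take $\lambda=1/T$. Lemma 6 gives $\|\hat u\|\le1$. Since $\|u+Fb\|^2\asymp T(1+\|b\|^2)$, equation (A.18) gives $b=O(1)$ and $L\asymp\sqrt T/\tau\to\infty$. By (A.16), $\phi^*\to0$, so $t>t_0$. Equations (A.19) and (A.20) now give $\|b\|\sim\|\gamma\|\tau^2/T$.

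It remains to bound the idiosyncratic risk. Apply Lemma 1 to $P$, ranking the predictors by decreasing $\|Pz_j\|$. Part (a) of that lemma gives
$$\log(Ti_j)\le C\ell+2\tau(\tau-s_jv^\top z_j)_+.$$
By (A.17), $\Omega(w)^2\le CL^2\ell/T\le C\ell/\tau^2$. Also $w^\top Hw=\|(I-P)\hat u\|^2/T\le1/T$. Lemma 1(b) gives $\|Dw\|^2\le C\ell/\tau^2=o(\tau^4/T^2)$. $\square$

**Proof of Theorem 3.** (a) Suppose $r+1$ coefficients have absolute values in $(0,a\lambda)$. There is a unit vector $v$ supported on them with $\Phi^\top v=0$. The second derivative of $Q_T$ along $v$ is $\|Ev\|^2/T-1/a$. Lemma 1(b), with $P=0$ and $i_j=j$, bounds this by $\bar\sigma^2-1/a+O(\lambda_0)<0$. This contradicts local minimality.

If $\|b\|>\|\gamma\|/2$, the risk bound is immediate. Otherwise $L\ge c$. Either the at most $r$ small coefficients carry half of $L$, so that $\|w\|^2\ge L^2/(4r)$, or the others do, so that $\|w\|^2\ge a\lambda L/2$. This proves (a).

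(b) By (a), it suffices to consider $\lambda\le c_1\lambda_0$ for a small constant $c_1$, and we may assume $\|b\|\le1$. Lemma 6 gives $\|\hat u\|\le CT\lambda/\tau\le\|u\|/4$. Hence
$$u^\top Ew=\|u\|^2+u^\top Fb-u^\top\hat u\ge cT.$$
By (A.2), $L\ge c\sqrt T/\tau$. As $\|w\|_0\le T$, we obtain $\mathcal R\ge\underline\sigma^2L^2/T\ge c/\log p$. $\square$

### A.5 Related works

De Mol et al. (2008) found empirically that Lasso and principal component forecasts are close, and they developed theory for ridge regression under a factor structure. Kneip and Sarda (2011) and Liao et al. (2023) explain why such a structure makes the regression dense. The latter paper analyzes ridgeless forecasts, including the benefit of adding noise predictors. These papers do not evaluate the risk of a sparse estimator in model (1).

The bound $\sqrt{\log p/T}$ comes from the persistence theory of Greenshtein and Ritov (2004) and Bartlett et al. (2012). The closest analysis of our design is Hirshberg (2021), who studies constrained least squares with low-rank signal plus noise. He emphasizes that the noise acts as an implicit ridge penalty, which appears here as the term $\sigma_j^2v$ in the definition of $\Theta_j$. On an $\ell_1$-ball, his squared error bound is $T^{-1/2}$ times a positive power of $\log p$. Ferman (2021) shows that synthetic control weights become diffuse in a factor model. Theorem 1 gives the exact degree of diffusion for penalized regression.

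The closest precedent for a logarithm in the denominator is Wang et al. (2022). They show that the minimum $\ell_1$-norm interpolator has risk of order $1/\log(p/T)$ under an isotropic design with sparse truth, and their analysis also rests on extreme Gaussian order statistics. Our Lasso risks are polynomially smaller than this, except in the last regime of Theorem 2, where the factor risk dominates. Exact Lasso risk formulas such as those of Bayati and Montanari (2012) concern $p$ proportional to $T$, without pervasive factors.

Three proof devices are adapted from other settings. The study of all stationary points in an $\ell_1$-ball follows Loh and Wainwright (2015). Rank-dependent logarithmic weights appear in Bellec et al. (2018), although we rank the scores and not the coefficients. Lemma 6 is a version of the inradius bound for Gaussian polytopes that goes back to Gluskin (1989).
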